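\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{From Dimension to Rank in Zeroth-Order Optimization\\ over Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over $\R^n$, online convex optimization from two function values per round has minimax regret of order $\sqrt{nT}$. The known bounds over Riemannian manifolds depend on the dimension and also on the curvature. We show that, in the leading term, both can be replaced by the rank. On a regular geodesic ball of radius $R$ in any Riemannian manifold, the minimax regret for $L$-Lipschitz geodesically convex losses is at most
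\begin{align*}
(1+o(1))\,LR\sqrt{rT}\qquad (T\to\infty),
\end{align*}
where $r$ is the largest dimension of a flat totally geodesic submanifold of the ball. We prove a matching lower bound, up to a universal constant, on every symmetric space of nonpositive curvature. Over hyperbolic space the rate is $LR\sqrt T$ in every dimension, and it is reached after polynomially many rounds. Thus curvature can make zeroth-order optimization strictly easier than it is in Euclidean space.
\end{abstract}

\section{Introduction}

Many learning problems are posed over curved spaces and give access to the objective only through its values. A natural approach is to average the objective over a small tangent ball, as in the Greene--Wu (GW) convolution \citep{greene1973}, and to estimate the gradient by finite differences. \citet{wang2021} used this approach for online convex optimization over Hadamard manifolds with two function values per round. They obtained a regret bound of order $T^{3/4}$ that grows with the dimension and the curvature. They also asked how the curvature of the space affects the curvature of a convolved function, and suggested that the effect may help optimization.

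We study the same feedback model. Let $\D$ be a geodesic ball of radius $R$ in an $n$-dimensional manifold $\M$. The environment fixes $L$-Lipschitz geodesically convex functions $f_1,\dots,f_T$ on $\D$ in advance. In round $t$, a randomized learner picks $x_t,z_t\in\D$ and then sees $f_t(x_t)$ and $f_t(z_t)$. The minimax regret is
\begin{align*}
\Reg^*(T):=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T}\ \E\left[\sum_{t=1}^T\frac{f_t(x_t)+f_t(z_t)}{2}-\min_{x\in\D}\sum_{t=1}^T f_t(x)\right].
\end{align*}

Over $\R^n$, this quantity has order $LR\sqrt{nT}$ for $T\ge n$. The hard instances are random linear functions, which hide a small drift under a large noise in all $n$ directions at once. Curved spaces have few linear functions. This raises a geometric question: \textit{in how many directions can a random convex function hide its drift?} (\textbf{Q1}) We show that the answer is at most the \emph{rank} $r$ of $\D$, the largest dimension of a flat totally geodesic submanifold contained in $\D$ (Theorem \ref{thm:frame}).

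This answer lets us address the main question: \textit{which geometric quantity determines the minimax regret?} (\textbf{Q2}) The first theorem applies to regular balls, which are defined in Section \ref{sec:prelim}. They include all balls in Hadamard manifolds and all small balls in arbitrary manifolds.

\begin{theorem}\label{thm:upper}
Let $\D$ be a regular ball of radius $R$ and rank $r$. For every $\varepsilon\in(0,1]$ there is a constant $C(\D,\varepsilon)$ such that, for all $T\ge1$,
\begin{align*}
\Reg^*(T)\le LR\left((1+\varepsilon)\sqrt{rT}+C(\D,\varepsilon)\right).
\end{align*}
\end{theorem}

Hyperbolic space has rank one, and there the additive constant is polynomial.

\begin{theorem}\label{thm:hyp}
Let $\D$ be a ball of radius $R$ in the hyperbolic space of dimension $n\ge2$ and curvature $-\kappa/R^2$. There is a universal constant $C_0$ such that, for all $\varepsilon\in(0,1]$ and $T\ge1$,
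\begin{align*}
\Reg^*(T)\le LR\left((1+\varepsilon)\sqrt{T}+\left(\frac{n+\kappa+1/\kappa}{\varepsilon}\right)^{C_0}\right).
\end{align*}
\end{theorem}

The dependence on the rank cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\M$ be a Hadamard manifold. Suppose that $\D$ contains a subset isometric, in the distance of $\M$, to a closed Euclidean ball of dimension $k$ and radius $\rho$. Then $\Reg^*(T)\ge L\rho\sqrt{kT}/140$ for all sufficiently large $T$. If $k=1$, this holds for all $T\ge1$.
\end{theorem}

In a symmetric space of nonpositive curvature, every point lies on a complete flat of maximal dimension. The two bounds therefore match.

\begin{corollary}
For every ball of radius $R$ in a simply connected symmetric space of nonpositive curvature and rank $r$,
\begin{align*}
\frac1{140}\le\liminf_{T\to\infty}\frac{\Reg^*(T)}{LR\sqrt{rT}}\le\limsup_{T\to\infty}\frac{\Reg^*(T)}{LR\sqrt{rT}}\le1 .
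\end{align*}
\end{corollary}

For example, the $d\times d$ positive definite matrices with the affine-invariant metric have dimension $d(d+1)/2$ and rank $d$. Their minimax rate is $LR\sqrt{dT}$, whereas the Euclidean rate in the same dimension is $LRd\sqrt T$.

The upper bounds are information-theoretic. They come from minimax duality and do not give an efficient algorithm. Outside the setting of Theorem \ref{thm:hyp}, the constant $C(\D,\varepsilon)$ comes from a compactness argument and we do not estimate it.

\subsection*{Related Works}

Two-point feedback was introduced to online convex optimization by \citet{agarwal2010}. The Euclidean lower bound is due to \citet{duchi2015}, and \citet{shamir2017} matched it for nonsmooth losses. Feedback from a single noisy value is a harder problem; see \citet{bakhtiari2026} for recent Euclidean results.

Over manifolds, two-point regret of order $\sqrt T$ was obtained by \citet{wang2023} and \citet{sahinoglu2025a}. The monograph of \citet{wangshi2026} surveys the area. These analyses build on the distance comparison of \citet{zhang2016}, and their leading coefficients grow with the dimension and the curvature. Curvature-free regret bounds are known with stronger feedback, through implicit updates \citep{roux2025} or through gradients of horospherically convex losses \citep{sahinoglu2025b}. \citet{criscitiello2026} showed that the curvature factor is necessary for deterministic first-order minimization when the dimension grows with the number of queries. Our results concern a fixed manifold and a long horizon. To our knowledge, no earlier regret bound for general convex losses over a curved space improves on the Euclidean minimax rate.

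The link between affine functions and Euclidean factors is classical \citep{innami1982}. \citet{criscitiello2023} identified the lack of affine functions as an obstacle to proving lower bounds. Here it is used to prove an upper bound. We also borrow several tools. The reduction to a Bayesian problem follows \citet{bubeck2015}. Charging regret to information gain is due to \citet{russo2016}, and \citet{lattimore2019} extended it to other potentials. The multiscale mutual information is a variant of the chaining of \citet{asadi2018}.

\section{Preliminaries and Conventions}\label{sec:prelim}

\subsection*{Preliminaries for Riemannian Geometry}

Let $\M$ be a smooth complete Riemannian manifold of dimension $n$, with distance $d$. The closed ball $\D$ with center $o$ and radius $R$ is \emph{regular} if some open ball $B'$ with center $o$ and larger radius has three properties:
\begin{enumerate}
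\item any two points of $B'$ are joined by a unique minimizing geodesic, and it lies in $B'$;
\item $d^2$ is smooth on $B'\times B'$;
\item $d(o,\cdot)$ is convex on $B'$.
\end{enumerate}
Besides the examples above, balls of radius less than $\pi/2$ in the unit sphere are regular. A set is convex if it contains the minimizing geodesics between its points. A function is convex, or affine, if it is so along these geodesics.

For $c,x\in B'$, let $V_c(x):=\Exp_c^{-1}(x)$. The function $\frac12d^2(\cdot,x)$ has gradient $-V_c(x)$ at $c$, and we denote its Hessian there by $H_{c,x}$. A vector $g\in T_c\M$ is a \emph{$\tau$-subgradient} of $f$ at $c$ if
\begin{align*}
f(x)\ge f(c)+\ip{g}{V_c(x)}-\tau\qquad\text{for all }x\in\D .
\end{align*}
A convex function has a $0$-subgradient at each interior point of its domain. Where the gradient exists, it is one.

The flat submanifolds in the definition of the rank need not be complete. We always have $1\le r\le n$, and $r=1$ if no sectional curvature vanishes.

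We use one structural result from the literature \citep[Theorem 1.6]{cheeger1972}. \emph{A nonempty compact convex set $K\subseteq\D$ is the closure of a connected, smooth, totally geodesic submanifold $N$ that is relatively open in $K$.}

\subsection*{Notations and Conventions}

\begin{itemize}
\item For the upper bounds we rescale so that $L=R=1$. Our learners use only differences of values, so we may assume that the losses vanish at $o$. Let $\F$ be the set of convex $1$-Lipschitz functions on $\D$ with $f(o)=0$. It is compact in the uniform norm.

\item For a random pair $(X,f)\in\D\times\F$, let $h(y):=\E f(y)$ and $m:=\E f(X)$. The number $\E h(X)$ need not equal $m$, because $X$ and $f$ may be dependent.

\item For $j\ge1$, $\mathcal N_j$ is a smallest $2^{-j}$-net of $\D$.

\item We fix $\Lambda\ge\max(n,10)$ so large that the closed ball $\D^+$ with center $o$ and radius $1+1/\Lambda$ lies in $B'$ and the following conditions hold. Such a number exists by compactness.
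\begin{itemize}
\item[(G1)] For $c,x\in\D$ and $\|w\|\le1/\Lambda$,
\begin{align*}
\tfrac12d^2(\Exp_c(w),x)\le\tfrac12d^2(c,x)-\ip{w}{V_c(x)}+\tfrac12H_{c,x}(w,w)+\Lambda\|w\|^3 .
\end{align*}
\item[(G2)] For $c\in\D$, the map $V_c$ is $\Lambda$-Lipschitz on $\D$.
\item[(G3)] $\sum_{j\ge1}2^{1-j}\log|\mathcal N_j|\le\Lambda$.
\end{itemize}
\end{itemize}

\section{Random Convex Functions and the Rank}

A \emph{configuration} at $c\in\D$ is a random triple $(X,f,g)\in\D\times\F\times T_c\M$ with $\E V_c(X)=0$ and $\|g\|\le2$. In the application, $X$ is the unknown best point, $f$ is the current loss, and $g$ is an approximate subgradient of $f$ at $c$.

\begin{definition}
A \emph{$(\gamma,\delta)$-frame} for a configuration is a list of pairs $(u_i,a_i)$ of deterministic vectors in $T_c\M$, with $\|a_i\|=1$ and $\|u_i\|\le1/\delta$, such that
\begin{align}
\sum_i\ip{v}{u_i}a_i=v\qquad\text{for all }v\in T_c\M. \label{eq:reproduce}
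\end{align}
The list consists of at most $r$ \emph{flat} pairs and at most $n$ \emph{negligible} pairs, which satisfy
\begin{align}
\sum_{i\text{ flat}}\E\left[\ip{g}{u_i}^2\,|H_{c,X}(a_i,a_i)|\right]&\le1+\gamma, \tag{F1}\\
\E\left[\ip{g}{u_i}^2\right]\cdot\sqrt{\E\left[\ip{a_i}{V_c(X)}^2\right]}&\le\gamma\qquad\text{for each negligible }i. \tag{F2}
\end{align}
\end{definition}

Condition (F1) is what an orthonormal family would satisfy in Euclidean space. Condition (F2) says that, along a negligible pair, either the loss is nearly constant or the position of $X$ is nearly known. The next theorem answers \textbf{(Q1)}: a frame exists whenever the mean loss is nearly minimal at the likely positions of $X$.

\begin{theorem}\label{thm:frame}
For every $\gamma>0$ there is $\delta_1\in(0,1]$ with the following property. Let $(X,f,g)$ be a configuration at any $c\in\D$. Suppose that $g$ is almost surely a $\delta_1$-subgradient of $f$ at $c$, and that $\E h(X)\le\min_\D h+\delta_1$. Then the configuration has a $(\gamma,\delta_1)$-frame.
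\end{theorem}

The proof uses the following description of affine functions on a convex set.

\begin{lemma}\label{lem:affine}
Let $K\subseteq\D$ be compact and convex, and let $c\in K$. There is a subspace $W\subseteq T_c\M$ with $\dim W\le r$ such that
\begin{enumerate}
\item every $1$-Lipschitz affine function $f$ on $K$ satisfies $f(x)=f(c)+\ip{w}{V_c(x)}$ on $K$, for some $w\in W$ with $\|w\|\le1$;
\item $H_{c,x}(w,w)=\|w\|^2$ for all $w\in W$ and $x\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $K$ is not a point. Let $N$ be the submanifold given by the Cheeger--Gromoll theorem. For $y\in N$ and $x\in K$, the geodesic from $y$ to $x$ starts inside $N$, so $V_y(x)\in T_yN$.

Let $f$ be Lipschitz and affine on $K$. If $f|_N$ is differentiable at $y$, with gradient $w_f(y)$, then
\begin{align}
f(x)=f(y)+\ip{w_f(y)}{V_y(x)}\qquad\text{for all }x\in K. \label{eq:affine}
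\end{align}
One such $y$ exists by Rademacher's theorem. Formula (\ref{eq:affine}) then shows that $f|_N$ is smooth, so the formula holds at every $y\in N$. The Hessian of $f|_N$ vanishes, and hence $w_f$ is a parallel vector field on $N$.

Let $W_y$ be the space of all vectors $w_f(y)$, as $f$ ranges over the Lipschitz affine functions on $K$. Its dimension does not depend on $y$. Parallel fields commute, so the spaces $W_y$ are tangent to a foliation of $N$. Each leaf has a parallel frame, so it is flat and totally geodesic in $N$, and therefore in $\M$. This gives $\dim W_y\le r$.

Differentiating (\ref{eq:affine}) with respect to $y$ in the direction $w=w_f(y)$ gives $0=\|w\|^2-H_{y,x}(w,w)$. Both claims therefore hold at every $y\in N$, with the subspace $W_y$. Finally, take $y_j\to c$ in $N$ such that $W_{y_j}$ converges to a subspace $W$. The second claim passes to the limit by continuity. For the first, take a limit point of $w_f(y_j)$.
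\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frame}]
Suppose that, for some $\gamma$, there is a counterexample $(c_j,X_j,f_j,g_j)$ for each $\delta_1=1/j$. Identify the tangent spaces over $\D$ with $\R^n$ by radial parallel transport from $o$. All the random variables take values in a fixed compact space. After passing to a subsequence, $c_j\to c$ and $(X_j,f_j,g_j)\to(X,f,g)$ in law.

The mean losses converge pointwise and are $1$-Lipschitz, so they converge uniformly. The limit thus satisfies $\E V_c(X)=0$ and $\E h(X)=\min h$. The quantity $\max_x[f(c)+\ip{g}{V_c(x)}-f(x)]$ is nonnegative and continuous in $(c,f,g)$. Its mean tends to zero along the sequence, so $g$ is almost surely a $0$-subgradient of $f$ at $c$.

For fixed pairs $(u_i,a_i)$, the left sides of (F1) and (F2) converge along the sequence. It therefore suffices to find pairs that satisfy (\ref{eq:reproduce}), (F1) and (F2) for the limit with $\gamma=0$. They will form a $(\gamma,1/j)$-frame for all large $j$, a contradiction.

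Let $K:=\arg\min h$, and let $p$ be the law of $X$. The set $K$ is compact and convex, and it contains the support of $p$. The function
\begin{align*}
s(x):=f(x)-f(c)-\ip{g}{V_c(x)}
\end{align*}
is nonnegative, and $\E\int s\,dp=\min h-h(c)\le0$. Hence $c\in K$, and almost surely $s$ vanishes on the support of $p$.

If $y,y'\in K$ have midpoint $y''$, then $f(y)+f(y')-2f(y'')$ is nonnegative and has mean zero. By applying this to a countable dense set of pairs, we see that $f$ is almost surely affine on $K$. Let $W$ and $w$ be given by Lemma \ref{lem:affine}, and let $S$ be the span of $V_c(x)$ over the support of $p$. The two expressions for $f(x)-f(c)$ show that, almost surely,
\begin{align}
\ip{g}{v}=\ip{w}{v}\qquad\text{for all }v\in S. \label{eq:gw}
\end{align}

Let $P$ be the orthogonal projection onto $W$. Take an orthonormal basis $a_1,\dots,a_k$ of $PS$, and choose $u_i\in S$ with $Pu_i=a_i$. These $k\le r$ pairs are the flat pairs. By (\ref{eq:gw}) we have $\ip{g}{u_i}=\ip{w}{a_i}$, and by Lemma \ref{lem:affine} we have $H_{c,X}(a_i,a_i)=1$. Since $\|w\|\le1$, the left side of (F1) is at most $1$.

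Next take an orthonormal basis $b_1,\dots,b_n$ of $T_c\M$ whose members lie in $S$ or in $S^\perp$. The negligible pairs are
\begin{align*}
a_{k+l}:=b_l,\qquad u_{k+l}:=b_l-\sum_{i\le k}\ip{a_i}{b_l}u_i\qquad(1\le l\le n).
\end{align*}
Identity (\ref{eq:reproduce}) holds by construction. If $b_l\in S$, then $u_{k+l}\in S$ and $Pu_{k+l}=0$, so $\ip{g}{u_{k+l}}=0$ by (\ref{eq:gw}). If $b_l\in S^\perp$, then $\ip{a_{k+l}}{V_c(X)}=0$. In both cases the left side of (F2) vanishes.
\end{proof}

\section{Estimating Directional Derivatives over Riemannian Manifolds}

An isotropic gradient estimator spreads the noise of one direction over all $n$ directions. To use a frame, we need an estimator whose second moment depends only on the direction being measured. We draw a base point as in the GW convolution and take a much smaller step from it. This separation of scales is due to \citet{duchi2015} in the Euclidean case. We also round all points and values, which makes the game finite.

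Fix $\tau\in(0,1/4)$, which will tend to zero at the end. Let $\D_\tau$ be the closed ball with center $o$ and radius $1-\tau$. Let $0<\mu<\tau/3$, and let $\mathcal A$ be a finite $\mu^3$-net of $\D$. A \emph{query} is a random pair $(x,z)\in\mathcal A^2$, drawn independently of the unknown loss and best point. Its \emph{outcome} $O$ consists of the pair and the number $Y$ obtained by rounding $f(z)-f(x)$ to a multiple of $\mu^3$. We use two kinds of queries.

\begin{itemize}
\item The \emph{value query} at $y\in\D$ uses the net points nearest to $o$ and $y$. It satisfies $|Y-f(y)|\le\tau$ and $|Y|\le2$.
\item The \emph{slope query} at $c\in\D_\tau$ along $u\in T_c\M$ draws $\xi$ uniformly from the unit ball of $T_c\M$. It uses the net points nearest to $\Exp_c(\mu\xi)$ and $\Exp_c(\mu\xi+\mu^2u/\|u\|)$, and returns $Z:=\|u\|Y/\mu^2$. If $u=0$, any direction may be used.
\end{itemize}

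Define the random vector $g_c:=\nabla(f\circ\Exp_c)(\mu\xi)$. It exists almost surely and does not depend on $u$.

\begin{proposition}\label{prop:estimator}
If $\mu$ is small enough in terms of $\tau$ and $\D$, then the following holds for all $f\in\F$, $c\in\D_\tau$ and $u\in T_c\M$. Both points of the slope query are within $\tau$ of $c$, and $|Z|\le2\|u\|$. Almost surely, $g_c$ is a $\tau$-subgradient of $f$ at $c$ and $\|g_c\|\le1+\tau$. Moreover,
\begin{align*}
\left|\E_\xi Z-\E_\xi\ip{g_c}{u}\right|\le\tau\|u\|,\qquad \E_\xi Z^2\le\E_\xi\ip{g_c}{u}^2+\tau\|u\|^2 .
\end{align*}
\end{proposition}

\begin{proof}
Assume that $\|u\|=1$. Both points are within $3\mu$ of $c$. All limits below are taken as $\mu\to0$ and are uniform in $f,c,u$. The function $\tilde f:=f\circ\Exp_c$ is $(1+o(1))$-Lipschitz on the ball of radius $2\mu$, which bounds $\|g_c\|$. Convexity at $y=\Exp_c(\mu\xi)$ gives
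\begin{align*}
f(x)\ge f(y)+\ip{g_c}{(d\Exp_c)_{\mu\xi}^{-1}V_y(x)}=f(c)+\ip{g_c}{V_c(x)}+o(1),
\end{align*}
uniformly in $x\in\D$.

The roundings change the difference quotient by at most $3\mu$. Hence, almost surely,
\begin{align*}
\left|Z-\int_0^1\ip{\nabla\tilde f(\mu(\xi+s\mu u))}{u}\,ds\right|\le3\mu .
\end{align*}
In particular $|Z|\le2$ for small $\mu$. The laws of $\xi+s\mu u$ and $\xi$ are within $n\mu$ in total variation. This proves the bound on the mean. The bound on the second moment follows in the same way, after applying Jensen's inequality to the integral.
\end{proof}

From now on $\mu$ is chosen as in Proposition \ref{prop:estimator}.

\subsection{The Progress Made by a Query}

Let $\mathcal X:=\mathcal A\cap\D_\tau$, which is a $3\tau$-net of $\D$. Let $(X,f)$ have a finitely supported law on $\mathcal X\times\F$, and let $p$ be the law of $X$. Write $[X]_j$ for the point of $\mathcal N_j$ nearest to $X$, with ties broken by a fixed rule, and let $X^{(j)}:=([X]_1,\dots,[X]_j)$. We measure the uncertainty about $X$ by
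\begin{align*}
\mathcal V(p):=\min_{y\in\D^+}\E\,\tfrac12d^2(y,X),\qquad \mathcal E(p):=\sum_{j\ge1}2^{-j}\,\mathrm{Ent}(X^{(j)}),
\end{align*}
where $\mathrm{Ent}$ is the Shannon entropy. We have $0\le\mathcal V\le\frac12$, and $0\le\mathcal E\le\Lambda$ by (G3). A minimizer in the definition of $\mathcal V$ is called a \emph{center} of $p$ \citep[cf.][]{karcher1977}.

For a query with outcome $O$, let $p_O$ be the law of $X$ given $O$, and put
\begin{align*}
J(O):=\mathcal V(p)-\E\,\mathcal V(p_O),\qquad I(O):=\mathcal E(p)-\E\,\mathcal E(p_O)=\sum_{j\ge1}2^{-j}I(X^{(j)};O).
\end{align*}
Here $I(\cdot\,;\cdot)$ is the mutual information, so $I(O)\ge0$.

\begin{lemma}\label{lem:variance}
Every center $c$ of $p$ satisfies $\E V_c(X)=0$ and $c\in\D_\tau$. If $w\in T_c\M$ is a function of $O$ with $\|w\|\le1/\Lambda$, then
\begin{align*}
\E\ip{w}{V_c(X)}\le J(O)+\tfrac12\E H_{c,X}(w,w)+\Lambda\,\E\|w\|^3 .
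\end{align*}
In particular, $J(O)\ge0$.
\end{lemma}

\begin{proof}
Minimality along the geodesic from $c$ to $x\in\D$ gives $\ip{\E V_c(X)}{V_c(x)}\le0$. Averaging over $x\sim p$ gives $\E V_c(X)=0$. Averaging the subgradient inequality for $d(o,\cdot)$ at $c$ then gives $d(o,c)\le\E d(o,X)\le1-\tau$. Finally, $\E\,\mathcal V(p_O)\le\E\,\frac12d^2(\Exp_c(w),X)$, and (G1) gives the stated inequality.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $\phi$ be $1$-Lipschitz on $\D$, with $\E\phi(X)=0$ and $\E\phi(X)^2\le\alpha^2$. If $Z$ is a function of $O$ with $|Z|\le1/4$, then
\begin{align*}
\E[Z\phi(X)]\le I(O)+16\alpha\,\E Z^2 .
\end{align*}
Consequently, for any $1$-Lipschitz $\phi$ and any function $Z$ of $O$ with $|Z|\le2$,
\begin{align}
|\Cov(Z,\phi(X))|\le16\sqrt{I(O)}. \label{eq:cov}
\end{align}
\end{lemma}

\begin{proof}
We may assume that $\alpha>0$. Let $\phi_j:=\E[\phi(X)\mid X^{(j)}]-\E[\phi(X)\mid X^{(j-1)}]$, where $X^{(0)}$ is constant. Points with the same value of $X^{(j-1)}$ are within $2^{2-j}$ of each other. Therefore $\phi(X)=\sum_j\phi_j$, with $|\phi_j|\le2^{2-j}$, $\E\phi_j=0$ and $\E\phi_j^2\le\alpha^2$.

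Condition on $O$ and apply the Donsker--Varadhan inequality to $2^jZ\phi_j$, with the unconditional law of $X^{(j)}$ as reference. Since $e^s\le1+s+s^2$ for $|s|\le1$, this gives
\begin{align*}
\E[Z\phi_j]\le2^{-j}I(X^{(j)};O)+2^j\min(\alpha^2,16\cdot4^{-j})\,\E Z^2 .
\end{align*}
The coefficients of $\E Z^2$ sum to at most $8\alpha$ over $2^j\le4/\alpha$, and to at most $8\alpha$ over the remaining $j$. This proves the first claim.

For (\ref{eq:cov}), center $\phi$ and let $\chi$ be the covariance. We may take $\alpha=1$, and $|\chi|\le2$. The first claim, applied to $\chi Z/128$, gives $\chi^2/128\le I(O)+\chi^2/256$.
\end{proof}

\section{Application to Online Convex Optimization}

\subsection{Online Convex Optimization over Regular Balls: a Strategy}

Restrict the learner to pairs in $\mathcal A^2$ and to rounded differences. There are then finitely many deterministic strategies, and each loss sequence assigns them a bounded vector of regrets. Apply the minimax theorem to the convex hull of these vectors. It shows that $\Reg^*(T)\le B$ as soon as, for every finitely supported prior on $\F^T$, some strategy that knows the prior has expected regret at most $B$.

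Fix such a prior, and let $X$ be a minimizer of $\sum_tf_t$ over $\mathcal X$. Comparing with $X$ instead of the best point of $\D$ changes the regret by at most $3\tau T$. In each round, the strategy uses one of three options.

\begin{definition}\label{def:admissible}
A number $\delta\in(0,1]$ is \emph{admissible} for $\gamma$ if, for all sufficiently small $\tau$, every finitely supported law of $(X,f)$ on $\mathcal X\times\F$ has one of the following properties:
\begin{itemize}
\item[(a)] $\min_\D h\le m$;
\item[(b)] some query has $I(O)\ge\delta$;
\item[(c)] for a center $c$ of the law of $X$, the configuration $(X,f,g_c)$ has a $(\gamma,\delta)$-frame.
\end{itemize}
\end{definition}

Given $\varepsilon\in(0,1]$, we set
\begin{align}
\theta:=\frac{\varepsilon}{2\Lambda},\qquad\gamma:=\frac{\theta^3}{32\Lambda^3}. \label{eq:parameters}
\end{align}
The strategy is given in Algorithm \ref{alg}. In case (c), it gives the negligible pairs total probability at most $\theta$.

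\begin{algorithm}[h]
\caption{Bayesian strategy}\label{alg}
\textbf{Input:} the prior, the parameters (\ref{eq:parameters}), and a number $\delta$ admissible for $\gamma$.

In round $t$, compute the law of $(X,f_t)$ given the past outcomes. Use the first case of Definition \ref{def:admissible} that holds for this law.
\begin{itemize}
\item[(a)] Place both points at the net point nearest to a minimizer of $h$.
\item[(b)] Make a query with $I(O)\ge\delta$.
\item[(c)] Make the slope query at $c$ along $u_i$ with probability $q_i$, where $q_i=(1-\theta)/r$ for flat pairs and $q_i=\theta/n$ for negligible pairs. With the remaining probability, place both points at the net point nearest to $c$.
\end{itemize}
\end{algorithm}

\subsection{Online Convex Optimization over Regular Balls: Analysis}

\begin{proposition}\label{prop:regret}
With the parameters (\ref{eq:parameters}), if $\delta$ is admissible for $\gamma$, then
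\begin{align*}
\Reg^*(T)\le(1+\varepsilon)\sqrt{rT}+\frac{64\Lambda^4}{\theta^2\delta^3}.
\end{align*}
\end{proposition}

\begin{proof}
Let $\Phi:=\mathcal V+\theta\mathcal E$, so that $0\le\Phi\le(1+\varepsilon)/2$. Let $\eta_0:=\theta^2\delta^3/(64\Lambda^4)$ and $\eta:=\min(\eta_0,1/\sqrt{rT})$. The constants in $O(\tau)$ below do not depend on the prior.

Fix a round and condition on the past. Let $\Delta$ be the expected regret of this round against $X$, and let $G\ge0$ be the expected decrease of $\Phi$. We claim that
\begin{align}
\Delta\le\frac{G}{\eta}+\frac{(1+\varepsilon)\eta r}{2}+O(\tau). \label{eq:round}
\end{align}
In case (a), $\Delta\le\tau$. In case (b), $\Delta\le2\le\theta\delta/\eta\le G/\eta$.

Consider case (c), and write $V=V_c(X)$. Let $O_i$ and $Z_i$ be the outcome and the estimate of the slope query along $u_i$, so that $|Z_i|\le2/\delta$. The choice of the query is independent of the losses given the past. Hence
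\begin{align*}
G\ge\sum_iq_i\left(J(O_i)+\theta I(O_i)\right).
\end{align*}
Both points are within $\tau$ of $c$. Proposition \ref{prop:estimator} and (\ref{eq:reproduce}) give
\begin{align}
\Delta\le-\E\ip{g_c}{V}+O(\tau)=-\sum_i\E\left[Z_i\ip{a_i}{V}\right]+O(\tau). \label{eq:split}
\end{align}

For a flat pair, apply Lemma \ref{lem:variance} to $w=-(\eta/q_i)Z_ia_i$, which has norm at most $4r\eta/\delta\le1/\Lambda$. We get
\begin{align*}
-\E\left[Z_i\ip{a_i}{V}\right]\le\frac{q_iJ(O_i)}{\eta}+\frac{\eta}{2q_i}\E\left[Z_i^2|H_{c,X}(a_i,a_i)|\right]+\frac{32\Lambda r^2\eta^2}{\delta^3}.
\end{align*}
By the second moment bound in Proposition \ref{prop:estimator} and by (F1), the middle terms sum to at most $\frac{\eta r(1+\gamma)}{2(1-\theta)}+O(\tau)$. The last terms sum to at most $32\Lambda^4\eta^2/\delta^3\le\eta\theta/2$.

For a negligible pair, let $\lambda:=\eta n\Lambda/\theta^2$. Apply Lemma \ref{lem:entropy} to the function $\ip{a_i}{V_c(\cdot)}/\Lambda$, which is $1$-Lipschitz by (G2), and to the variable $-\lambda Z_i$, which is at most $1/4$ in absolute value. We get
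\begin{align*}
-\E\left[Z_i\ip{a_i}{V}\right]\le\frac{\theta q_iI(O_i)}{\eta}+16\lambda\sqrt{\E\ip{a_i}{V}^2}\;\E Z_i^2 .
\end{align*}
By Proposition \ref{prop:estimator} and (F2), the last terms sum to at most $16n\lambda\gamma+O(\tau)\le\eta\theta/2+O(\tau)$.

Insert these bounds in (\ref{eq:split}). Since $\frac{1+\gamma}{1-\theta}+2\theta\le1+5\theta\le1+\varepsilon$, we obtain (\ref{eq:round}).

The expected decreases of $\Phi$ telescope over the rounds. The expected regret under the prior is therefore at most
\begin{align*}
\frac{1+\varepsilon}{2}\left(\frac1\eta+\eta rT\right)+O(\tau T)\le(1+\varepsilon)\sqrt{rT}+\frac1{\eta_0}+O(\tau T).
\end{align*}
By the minimax theorem, the same bound holds for $\Reg^*(T)$. Now let $\tau\to0$.
\end{proof}

It remains to find an admissible $\delta$. If the mean loss is nearly minimal at the likely positions of $X$, Theorem \ref{thm:frame} applies. Otherwise, the value at one of these positions is informative.

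\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\delta_1$ be given by Theorem \ref{thm:frame} for the value of $\gamma$ in (\ref{eq:parameters}). Choose $j$ with $2^{-j}\le\delta_1/8$. We show that
\begin{align*}
\delta:=\frac{2^{-j}\delta_1^2}{32|\mathcal N_j|^2}
\end{align*}
is admissible. Let $\tau\le\delta_1/(4|\mathcal N_j|)$, and suppose that (a) fails, so that $m<\min h$.

If $\E h(X)\le m+\delta_1$, then $(X,f,g_c)$ satisfies the hypotheses of Theorem \ref{thm:frame}. Since $\delta\le\delta_1$, property (c) holds.

Otherwise $\E h(X)-\E f(X)>\delta_1$. Replacing $X$ by $[X]_j$ changes this difference by at most $\delta_1/4$, and so
\begin{align*}
\frac{3\delta_1}{4}\le\E\left[h([X]_j)-f([X]_j)\right]=-\sum_{y\in\mathcal N_j}\Cov\left(\mathbf 1\{[X]_j=y\},f(y)\right).
\end{align*}
For some $y\in\mathcal N_j$, the value query at $y$ therefore satisfies
\begin{align*}
\left|\Cov(\mathbf 1\{[X]_j=y\},Y)\right|\ge\frac{\delta_1}{2|\mathcal N_j|}.
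\end{align*}
Since $|Y|\le2$, Pinsker's inequality bounds this covariance by $\sqrt{8I(X^{(j)};O)}$. Hence $I(O)\ge\delta$, and (b) holds. Proposition \ref{prop:regret} finishes the proof.
\end{proof}

\begin{remark}
\citet{wang2021} charge the learner only for $x_t$. Our upper bounds cover that model, because the learner can label its two points at random. They also cover stochastic optimization. If the losses are independent and identically distributed, a uniformly chosen query point has expected optimality gap at most $(1+o(1))LR\sqrt{r/T}$.
\end{remark}

\subsection{Online Convex Optimization over Hyperbolic Space}

In hyperbolic space, an explicit computation replaces the compactness argument. It rests on the fact that the center of an equilateral hyperbolic triangle does not divide the medians in the ratio $2:1$.

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
After rescaling, the curvature is $-\kappa$. The letter $C$ denotes universal constants. The maps $V_c$ are $1$-Lipschitz. With $V=V_c(x)$, the partial fraction expansion of $t\coth t$ gives
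\begin{align}
H_{c,x}=\mathrm{Id}+\beta(\|V\|^2)\left(\|V\|^2\,\mathrm{Id}-V\otimes V\right),\qquad\beta(t):=\sum_{j\ge1}\frac{2\kappa}{\kappa t+\pi^2j^2}. \label{eq:hessian}
\end{align}
Here $0<\beta\le\kappa$ and $|\beta'|\le\kappa^2$. The covariant derivative of $V_c(x)$ in $c$ is $-H_{c,x}$. Hence the second and third covariant derivatives of $\frac12d^2(\cdot,x)$ are bounded by $C(1+\kappa)^C$ within distance $3$ of $x$. Comparing volumes of balls gives $\log|\mathcal N_j|\le Cn(j+\sqrt\kappa)$. We can thus take $\Lambda=(n+\kappa+1/\kappa)^C$, and in particular $\Lambda\ge\max(\kappa,1/\kappa)$.

For a sufficiently large universal constant $C_1$, set
\begin{align*}
s:=\gamma^2\Lambda^{-3},\qquad\ell:=\gamma s\Lambda^{-C_1},\qquad\sqrt\delta:=\gamma\ell^3\Lambda^{-C_1},\qquad\omega:=120n\sqrt\delta .
\end{align*}
Then $1/\delta\le(\Lambda/\varepsilon)^C$. By Proposition \ref{prop:regret}, it suffices to show that $\delta$ is admissible. Suppose that (a) and (b) fail. Thus $h>m$ on $\D$, and every query has $I(O)<\delta$.

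Let $p$ be the law of $X$, and let $c$ be its center. Write $V=V_c(X)$, $g=g_c$ and $\Sigma:=\E[V\otimes V]$. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $\Sigma$, in decreasing order of eigenvalues. Let $S$ be the span of the $e_i$ with eigenvalue at least $s$. We will show that the pairs $(e_i,e_i)$ form a frame. Those with $e_i\notin S$ satisfy (F2), because $4\sqrt s\le\gamma$.

If $\dim S\le1$, take $(e_1,e_1)$ as the flat pair. By (\ref{eq:hessian}), $\E H_{c,X}(e_1,e_1)\le1+\kappa ns$. Since $\|g\|\le1+\tau$, condition (F1) holds for small $\tau$.

Suppose now that $\dim S\ge2$. We will prove that
\begin{align}
\E|\ip{g}{e}|\le\gamma/4\qquad\text{for every unit vector }e\in S. \label{eq:quiet}
\end{align}
As $\|g\|\le2$ and $\|V\|\le2$, all the pairs are then negligible, and (c) holds.

\emph{Step 1: centers of reweighted laws are nearly optimal.} Let $\psi$ be $\frac12$-Lipschitz on $\D$ with $\E\psi(X)=0$, so that $|\psi|\le1$. Let $c_\psi\in\D_\tau$ be the center of the law $(1+\psi)p$. Multiply the $\tau$-subgradient inequality at $c_\psi$ by $1+\psi(X)$ and take expectations. This gives
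\begin{align*}
\E[(1+\psi(X))f(X)]\ge h(c_\psi)+\E[\psi(X)f(c_\psi)]+\sum_{i=1}^n\E\left[\phi_i(X)\ip{g_{c_\psi}}{b_i}\right]-\tau,
\end{align*}
where $(b_i)$ is an orthonormal basis at $c_\psi$ and $\phi_i:=(1+\psi)\ip{b_i}{V_{c_\psi}(\cdot)}$. Each $\phi_i$ is $3$-Lipschitz, and $\E\phi_i(X)=0$ by Lemma \ref{lem:variance}. Apply (\ref{eq:cov}) to the value query and to the $n$ slope queries at $c_\psi$. The right side is then at least $h(c_\psi)-(48n+8)\sqrt\delta-O(\tau)$. Add the corresponding inequality for $-\psi$, and use $h(c_{-\psi})\ge m$. For small $\tau$ we obtain
\begin{align}
h(c_\psi)\le m+\omega. \label{eq:tilted}
\end{align}

\emph{Step 2: these centers move in every direction of $S$.} Let $\bar H:=\E H_{c,X}$ and $\nu:=1+\E[\beta(\|V\|^2)\|V\|^2]$. For $v\in S$ with $\|v\|\le3\ell$, choose $b\in S$ with $\Sigma b=v$. Let $\psi$ be the function
\begin{align*}
x\mapsto\ip{\nu b-\beta(\|V_c(x)\|^2)\,v}{V_c(x)}
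\end{align*}
minus its mean under $p$. Its Lipschitz constant is at most $\Lambda^C\ell/s\le\frac12$. By (\ref{eq:hessian}), $\E[\psi(X)V]=\bar Hv$.

The function $y\mapsto\E[(1+\psi(X))\frac12d^2(y,X)]$ is $1$-strongly convex and is minimized at $c_\psi$. At $c$, its gradient is $-\bar Hv$ and its Hessian is within $\Lambda^C\ell/s$ of $\bar H$. By Taylor's theorem, its gradient at $\Exp_c(v)$ has norm at most $\Lambda^C\ell^2/s$. Hence
\begin{align}
\|V_c(c_\psi)-v\|\le d(c_\psi,\Exp_c(v))\le\Lambda^C\ell^2/s. \label{eq:location}
\end{align}

\emph{Step 3: an equilateral triangle.} Let $e,e'\in S$ be orthonormal. Let $A_1,A_2,A$ be the centers given by Step 2 for $v=\ell e$, $-\ell e$ and $3\ell e'$. They lie in a totally geodesic plane. By (\ref{eq:tilted}) and convexity, $m\le h\le m+\omega$ on the triangle that they span.

For large $C_1$, both $\kappa\ell^2$ and $\Lambda^C\ell/s$ are below any prescribed universal constant. By (\ref{eq:location}) and the law of cosines, the angles at $A_1$ and $A_2$ are then close to $\arctan3>\pi/3$. Equilateral hyperbolic triangles have angles less than $\pi/3$. So our triangle contains an equilateral triangle $A_1A_2A_3$.

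Let $A_0$ be the center of this equilateral triangle, $\varrho_1$ its inradius and $\varrho_2$ its circumradius. Then $\varrho_2$ is comparable to $\ell$, and hyperbolic trigonometry gives $\tanh(\sqrt\kappa\varrho_1)=\frac12\tanh(\sqrt\kappa\varrho_2)$. The point $A_0$ lies at the fraction $t:=\varrho_2/(\varrho_1+\varrho_2)$ along each median, measured from the vertex. Expanding the hyperbolic tangents gives
\begin{align*}
\frac{3t}{2}-1=\frac{\kappa\varrho_2^2}{12}\left(1+O(\kappa\ell^2)\right)\ge\frac{\kappa\ell^2}{C}.
\end{align*}
For $j\in\{1,2,3\}$, let
\begin{align*}
\Gamma_j:=(1-t)f(A_j)+\frac t2\sum_{i\in\{1,2,3\}\setminus\{j\}}f(A_i)-f(A_0).
\end{align*}
Convexity along a side and along a median gives $\Gamma_j\ge0$. The bounds on $h$ give $\E\Gamma_j\le\omega$. Since $\Gamma_2-\Gamma_1=(\frac{3t}2-1)(f(A_1)-f(A_2))$, we conclude that
\begin{align*}
\E|f(A_1)-f(A_2)|\le\frac{C\omega}{\kappa\ell^2}.
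\end{align*}

Finally, the $\tau$-subgradient inequality at $c$ and (\ref{eq:location}) give
\begin{align*}
\ell\,|\ip{g}{e}|\le\frac{f(A_1)+f(A_2)}2-f(c)+\frac{|f(A_1)-f(A_2)|}{2}+\frac{\Lambda^C\ell^2}{s}+\tau .
\end{align*}
Taking expectations, we get
\begin{align*}
\E|\ip{g}{e}|\le\frac\omega\ell+\frac{C\omega}{\kappa\ell^3}+\frac{\Lambda^C\ell}{s}+\frac\tau\ell\le\gamma\Lambda^{C-C_1}+\frac\tau\ell .
\end{align*}
The constants $C$ in Steps 1--3 do not depend on $C_1$. This proves (\ref{eq:quiet}) for large $C_1$ and small $\tau$.
\end{proof}

\subsection{Online Convex Optimization over Hadamard Manifolds: a Lower Bound}

As in \citet{duchi2015}, we use random linear functions and Assouad's method. There is one new difficulty. A convex extension of a linear function from a flat may depend nonlinearly on its coefficients, and a single exact value off the flat could then reveal all of them. We use Moreau envelopes \citep[see][]{azagra2006} to keep the dependence affine near the flat, and we make distant queries expensive.

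\begin{proof}[Proof of Theorem \ref{thm:lower}]
Rescale so that $L=\rho=1$. Identify the given subset $F$ with the unit ball of $\R^k$, with standard basis $e_1,\dots,e_k$. The set $F$ is convex, since geodesics are unique. Let $Q\subseteq F$ be the cube $\{|z_i|\le1/(2\sqrt k)\}$. For $y\in\M$, define
\begin{align*}
\phi_i^\pm(y):=\frac14+\min_{z\in F}\left(\pm z_i+d^2(y,z)\right).
\end{align*}
These functions are convex, because the distance is jointly convex in a Hadamard manifold. The minimizer $z(y)$ is unique, so they are $C^1$, with gradient $-2V_y(z(y))$. For $y\in Q$ we have $z(y)=y\mp e_i/2$. Thus, on $Q$, the function $\phi_i^\pm$ has value $\pm y_i$ and gradient $\pm e_i$.

For a unit vector $\vartheta\in\R^k$, let
\begin{align*}
\phi_\vartheta:=\sum_{i=1}^k\left(\frac{1+\vartheta_i}{2}\phi_i^++\frac{1-\vartheta_i}{2}\phi_i^-\right).
\end{align*}
This function is convex. On $Q$ it equals $\ip{\vartheta}{y}$ and has a gradient of norm $1$. By compactness there is $s>0$ such that every $\phi_\vartheta$ is $2$-Lipschitz on the convex set $U:=\{y:d(y,Q)\le s\}$. Define
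\begin{align*}
f_\vartheta(y):=\frac15\left(\min_{y'\in U}\left[\phi_\vartheta(y')+2d(y,y')\right]+3d(y,Q)\right).
\end{align*}
The function $f_\vartheta$ is convex and $1$-Lipschitz. For $y\in U$ the minimum equals $\phi_\vartheta(y)$, so $f_\vartheta(y)$ is an affine function of $\vartheta$. If $\bar y$ denotes the projection of $y\in\M$ onto $Q$, then
\begin{align}
5f_\vartheta(y)\ge\ip{\vartheta}{\bar y}+d(y,Q),\qquad\text{with equality on }Q. \label{eq:penalty}
\end{align}

Let $b:=k/(7\sqrt T)$, and take $T$ so large that $b\sqrt k\le\frac12$. Draw $\sigma$ uniformly from $\{\pm1\}^k$. Given $\sigma$, draw $\vartheta_1,\dots,\vartheta_T$ independently, with density $1-b\ip{\sigma}{\vartheta}$ relative to the uniform law on the unit sphere. Their mean is $-b\sigma/k$. The losses are $f_{\vartheta_t}$. It suffices to bound the expected regret of each deterministic learner.

Let $N_{\mathrm{far}}$ be the number of rounds with a point outside $U$. Let $\hat\sigma\in[-1,1]^k$ be $2\sqrt k$ times the average of $\bar y$ over all $2T$ points played. Comparing with the point $\sigma/(2\sqrt k)$ and using (\ref{eq:penalty}), we get
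\begin{align}
5\,\E[\mathrm{regret}]\ge\frac{bT}{2k^{3/2}}\sum_{i=1}^k\left(1-\E[\sigma_i\hat\sigma_i]\right)+\frac s2\,\E N_{\mathrm{far}}. \label{eq:assouad}
\end{align}
If $\E N_{\mathrm{far}}>T/k$, the expected regret is at least $sT/(10k)$, which suffices for large $T$. Assume therefore that $\E N_{\mathrm{far}}\le T/k$.

The feedback in round $t$ is a function of $P_t\vartheta_t$, for an orthogonal projection $P_t$ determined by the two points. Its rank is at most $2$ if both points lie in $U$, and at most $k$ otherwise. By symmetry, $P_t\vartheta_t$ has density $1-b\ip{\sigma}{P_t\vartheta_t}\ge\frac12$ relative to its law for uniform $\vartheta_t$. Let $\sigma^i$ be $\sigma$ with the $i$-th sign flipped. The $\chi^2$-divergence between the laws of $P_t\vartheta_t$ under $\sigma$ and $\sigma^i$ is at most $8b^2\|P_te_i\|^2/k$.

Let $\mathbb P_\sigma$ be the law of the whole transcript given $\sigma$. The chain rule gives
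\begin{align*}
\E\sum_{i=1}^k\KL(\mathbb P_\sigma\,\|\,\mathbb P_{\sigma^i})\le\frac{8b^2}{k}\left(2T+k\,\E N_{\mathrm{far}}\right)\le\frac{24k}{49}.
\end{align*}
The number $\E[\sigma_i\hat\sigma_i]$ is at most the expected total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^i}$. By the inequalities of Pinsker and Jensen,
\begin{align*}
\frac1k\sum_{i=1}^k\E[\sigma_i\hat\sigma_i]\le\sqrt{\frac{12}{49}}<\frac12 .
\end{align*}
Now (\ref{eq:assouad}) gives $\E[\mathrm{regret}]\ge bT/(20\sqrt k)=\sqrt{kT}/140$. When $k=1$, the conditions $b\sqrt k\le\frac12$ and $\E N_{\mathrm{far}}\le T/k$ hold for every $T\ge1$.
\end{proof}

\section{Conclusion}

We have shown that the leading term of the two-point minimax regret is at most $LR\sqrt{rT}$ on every regular ball of rank $r$. This order is optimal on every symmetric space of nonpositive curvature. The reason is geometric. A convex loss that is constant on average over a convex set must be affine there, and affine functions vary only along flats. Over hyperbolic space, the dimension-free rate holds after polynomially many rounds. Two questions remain open: whether an efficient algorithm attains these rates, and how long the horizon must be in spaces of higher rank.

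\end{document}
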